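\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title[Rate of convergence to Poisson statistics]{On the rate of convergence to Poisson statistics for random band matrices in the localization regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real Gaussian band matrices in one dimension, of size $2N+1$ and band width of order $N^\alpha$, with $0<\alpha<\frac12$, and count their eigenvalues in a window of length of order $1/N$ at an energy in $(-2,2)$. For the block variance profile, we prove that the variance of this count is smaller than its mean by $N^{2\alpha-1+o(1)}$, and that its total variation distance from the nearest Poisson distribution is $N^{2\alpha-1+o(1)}$. Level repulsion therefore limits the accuracy of the Poisson approximation for every such $\alpha$. The same results hold for the cutoff profile studied by Hislop and Krishna under two hypotheses, a localization bound and a local law, both of which are theorems for the block profile. The main step is a Minami estimate whose constant lies strictly below the Poisson value.
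\end{abstract}

\maketitle
\tableofcontents

\section{Random band matrices: The Poisson approximation and main results}

Let $L\ge1$ be an integer, and divide $\Z$ into the \emph{blocks} $\{jL,\dots,(j+1)L-1\}$. We consider two rules for coupling sites.
\begin{itemize}
\item \emph{Block profile}: $x\sim y$ if their blocks are equal or adjacent. Here $W:=3L$.
\item \emph{Cutoff profile}: $x\sim y$ if $|x-y|\le L$. Here $W:=2L+1$.
\end{itemize}
In both cases $U(x):=\{y:y\sim x\}$ is an interval $[x^-,x^+]$ of $W$ sites. Its endpoints are nondecreasing in $x$, and $[x-L,x+L]\subset U(x)\subset(x-2L,x+2L)$. The random band matrix is
\begin{equation}
H_{xy}=W^{-1/2}\,\omega_{xy}\,\one\{x\sim y\},
\end{equation}
where the $\omega_{xy}=\omega_{yx}$, $x\le y$, are independent standard real Gaussian variables. When $L$ divides $n$, the same formula defines a matrix on the ring $\Z/n\Z$.

We write $P_A$ for the coordinate projection onto a set $A$, and $H_A$ for the restriction of $H$ to $A$. We put $H^N:=H_{[-N,N]}$ and $\cN(H,I):=\Tr\chi_I(H)$. For $L=\lfloor N^\alpha\rfloor$, the local eigenvalue statistics at the energy $E$ are described by the random variables
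\[
\xi^N_E[I]:=\cN\big(H^N,\,E+N^{-1}I\big).
\]
We measure the failure of a count $X$ to be Poisson distributed by
\[
\cD(X):=\E X-\Var X=(\E X)^2-\E\{X(X-1)\},\qquad
d_{\Poi}(X):=\inf_{\lambda\ge0}d_{\rm TV}(X,\Poi(\lambda)).
\]

\subsection{Known results and predictions}

Hislop and Krishna \cite{HK} proved for the cutoff profile that $\xi^N_E[I]$ has nontrivial Poisson limit points for almost every $E\in(-2,2)$. Their result holds for $\alpha<\frac17$, and for $\alpha<\frac12$ if the localization length is assumed to be $O(W^2)$. Following Minami \cite{Mi}, they cut the system into boxes of length $N^\beta$, where necessarily $\beta>2\alpha$. They then discard the boxes having two eigenvalues in the window, at a cost $O(N^{\beta-1})$. Fixed band width was treated by Brodie and Hislop \cite{BH}.

The qualitative picture is now much more complete. Delocalization for $\alpha>\frac12$ is due to Yau and Yin \cite{YY} and to Erd\H os and Riabov \cite{ER}. For the block profile, Drogin \cite{Dr} proved localization on the scale $W^2$. Fan and Zou \cite{FZ} then proved Poisson convergence on the ring at every bulk energy when $W^2\log N=o(N)$. For $W\to\infty$ the intensity is given by $n_{sc}(E)=\frac1{2\pi}\sqrt{4-E^2}$. Ghosal and Remy \cite{GR} described the critical regime $W^2\asymp N$ for the complex block model.

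We ask how accurate the Poisson approximation can be, and in particular whether the cost $N^{\beta-1}$ is an artifact of the method. The size of the discarded terms does not decide this, since a Poisson process has doubly occupied boxes with a probability of the same order. Mott's hybridization argument, as developed in \cite{SI,ISOF}, suggests a true correction of order $(W^2/N)\log(N/W^2)$. Erd\H os and Knowles \cite{EK} established deviations from Poisson statistics in windows much longer than $W^{-1/3}$. Our windows are shorter than $W^{-2}$, and so lie below the resolution of the local laws. We know of no earlier lower bound in this regime for growing band width.

\subsection{The main results}

We begin with the block profile, for which no hypothesis is needed.

\begin{theorem}\label{thm:block}
Consider the block profile with $L=\lfloor N^\alpha\rfloor$ and $0<\alpha<\frac12$. For every $E\in(-2,2)$ and every bounded interval $I$ of positive length,
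\[
\E\,\xi^N_E[I]-\Var\xi^N_E[I]=N^{2\alpha-1+o(1)},\qquad
d_{\Poi}\big(\xi^N_E[I]\big)=N^{2\alpha-1+o(1)}.
\]
\end{theorem}

Thus no choice of intensity, even one depending on $N$, improves on the exponent $2\alpha-1$. Passing to subsequences or excluding energies does not help either.

Theorem \ref{thm:block} is a case of a result for both profiles, which rests on two hypotheses. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(W^{-D})$ for every $D$.

\medskip\noindent
\textbf{[Loc] Localization estimate.} There are $s\in(0,1)$ and $C,c>0$ with the following property. If $J$ is a union of consecutive blocks, $x$ lies in the first of them and $y$ in the last, then
\[
\E\,|(H_J-E)^{-1}_{xy}|^s\le CW^Ce^{-c|J|/W^2},\qquad |E|\le2.
\]

\noindent
\textbf{[LL] Local law on short rings.} Fix $\zeta,D>0$ and an integer $l\ge1$. Let $G$ be the resolvent at $z=E+i\eta$ on a ring of $n_0$ sites, where $W^{3/2}\le n_0\le W^{2-\zeta}$. Put $\ell_\eta:=\min(W\eta^{-1/2},n_0)$ and $S^x:=W^{-1}P_{U(x)}$, and let $m$ be the Stieltjes transform of $n_{sc}$. Then w.o.p., for all $|E|\le2-\zeta$, all $W^\zeta/n_0\le\eta\le1$, and all sites,
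\begin{gather}
|G_{xy}-m(z)\delta_{xy}|^2\le\frac{W^\zeta}{\ell_\eta\eta}\Big(1+\frac{|x-y|}{\ell_\eta}\Big)^{-D},\label{eq:LL1}\\
\big|\Tr GS^{x_1}G^*S^{x_2}\cdots GS^{x_{2l-1}}G^*S^{x_{2l}}\big|\le W^\zeta(\ell_\eta\eta)^{1-2l}.\label{eq:LL2}
\end{gather}

\begin{remarks}
(1) Both hypotheses hold for the block profile. The first follows from \cite[Theorem 2]{Dr}. The second follows from \cite[Theorem 3.3 and Proposition 2.8]{ER}, together with the bound \cite[Lemma 5.2]{ER} on the deterministic term. The form \eqref{eq:LL1} is also recorded in \cite[Lemma 2.5]{FZ}.

(2) For the cutoff profile, [Loc] is the hypothesis $[H2]$ of \cite{HK} with $\mu=2$, applied to subintervals as it is there. Translation-invariant profiles are also treated in \cite{ER}. We have not checked the conditions of that paper for the discontinuous cutoff, so we retain [LL] as a hypothesis in this case.
\end{remarks}

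\begin{theorem}\label{thm:general}
Consider either profile and assume {\rm[Loc]} and {\rm[LL]}. Fix $\kappa\in(0,\frac13)$ and let $W^{2+\kappa}\le N\le W^{1/\kappa}$. Let $I\subset[-2+\kappa,2-\kappa]$ be an interval with midpoint $E$ and length $r\in[W^{-1/\kappa},W^{-2-\kappa}]$. Then $\xi:=\cN(H^N,I)$ satisfies, uniformly as $W\to\infty$:
\begin{enumerate}
\item $\E\xi=(2+o(1))\,n_{sc}(E)Nr$;
\item $\E\{\xi(\xi-1)\}=\big(1-W^{2+o(1)}/N\big)(\E\xi)^2$, that is, $\Var\xi=\big(1-rW^{2+o(1)}\big)\E\xi$;
\item if $\kappa\le Nr\le1/\kappa$, then $d_{\Poi}(\xi)$ and $d_{\rm TV}(\xi,\Poi(\E\xi))$ are both $W^{2+o(1)}/N$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:block} follows on taking $\kappa$ small. Part (1) is a by-product, and for the block profile it is essentially in \cite{FZ}. The upper bounds on the deviations in (2) and (3) are a quantitative form of Minami's argument. The new content is the sign of the deviation and the lower bounds. The factors $W^{o(1)}$ prevent us from detecting the predicted logarithm.

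\subsection{Brief outline of the proof}

\begin{enumerate}
\item Localization reduces the problem to a ring of $n\approx W^{2+\varepsilon}$ sites. There we must show that the second factorial moment falls short of its Poisson value by a fraction of order at least $W^{-2\varepsilon}$.
\item We divide the ring into arcs $\Lambda$ slightly longer than $W$. Suppose that $I$ contains two eigenvalues. Level repulsion forces their eigenspace to contain a vector that almost vanishes on $\Lambda$, except for arcs that carry little of its mass.
\item Adding $sP_\Lambda$ to $H$, with $s$ small, hardly changes its distribution, yet it moves many eigenvalues through $I$. The vector found in step (2) keeps one eigenvalue in place during this motion. The number of pairs is therefore governed by the flux of moving eigenvalues times the probability of a stationary one. Eigenvectors occupy at least $W^{2-\varepsilon}$ sites, so eigenvalues cannot move too fast. The moving ones thus account for a definite part of the mean count, and this part is not available to the stationary ones.
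\end{enumerate}

We use several known devices. Counting eigenvalues by interlacing comes from \cite{CGK,APSSS}. The Gaussian rotation in Lemma \ref{lem:row} is adapted from Kane \cite{Ka}. A shift of the whole diagonal is combined with the local law in \cite{FZ} to find the density of states. Here the shift acts on a short arc.

\subsection{Contents}

Section \ref{sec:apriori} collects a priori bounds. Steps (2) and (3) are carried out in sections \ref{sec:repulsion} and \ref{sec:averaging}, without using [Loc]. Section \ref{sec:loc} contains step (1) and the proof of Theorem \ref{thm:general}.

\section{A priori estimates for the band matrix on a ring}\label{sec:apriori}

We keep the notation of Theorem \ref{thm:general}, take $I$ closed, and put $\rho:=n_{sc}(E)$. Fix $0<\varepsilon\le10^{-4}\kappa$ and define
\[
Z:=\lfloor W^\varepsilon\rfloor,\qquad p:=Z/W^2,\qquad k:=Z^{60}L,\qquad \tau:=W^2r\le Z^{-10000}.
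\]
Let $n$ be a multiple of $4k$ with $\frac12ZW^2\le n\le ZW^2$. Then
\begin{equation}\label{eq:scales}
np\le Z^2,\qquad \tau\le nr\le Z\tau .
\end{equation}
The constants $C,c$ may depend on $\kappa$ and $\varepsilon$, and $W$ is large. All eigenvalue counts are bounded by a power of $W$, and all our error terms exceed a negative power of $W$. Events that hold w.o.p.\ may therefore be assumed when estimating moments of counts.

\begin{lemma}[Wegner and Minami estimates]\label{lem:WM}
Let $A$ be an interval of at least $L$ sites or a ring, possibly with one or two sites deleted. For every interval $I'$ and every $j\ge1$,
\[
\E\prod_{i=0}^{j-1}\big(\cN(H_A,I')-i\big)\le(C|A||I'|)^j .
\]
\end{lemma}

\begin{proof}
This bound holds for any deterministic symmetric matrix plus a direct sum of independent normalized GOE matrices \cite[Theorems 2 and 3]{PSSS}. Divide $A$ into pieces of diameter at most $L$ with at least $L/4$ sites each. In distribution, $H_A$ is $\frac15$ times such a direct sum plus an independent Gaussian matrix. Condition on the latter.
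\end{proof}

Until the end of section \ref{sec:averaging}, $H$ is the matrix on the ring of $n$ sites. Its normalized eigenpairs are $(\lambda_i,u_i)$, and $H^{(x)}$ is the minor with the site $x$ removed. The eigenvalues of $H$ and of its minors are almost surely simple. We orient the ring and use interval notation on short arcs. We call $H$ \emph{regular} if:
\begin{itemize}
\item[(R1)] $\|H\|\le C_0$, a large absolute constant;
\item[(R2)] $|G_{xy}(E+i\eta)-m(E+i\eta)\delta_{xy}|\le(W^2\eta)^{-1/5}$ for all $x,y$ and $p\le\eta\le1$;
\item[(R3)] $\|\phi\|\le2Z^{132}\|(H-E)\phi\|$ for every $\phi$ supported in an arc of at most $Z^{65}L$ sites.
\end{itemize}

\begin{lemma}\label{lem:regular}
W.o.p., $H$ is regular, and {\rm(R2)} holds with half the stated bound.
\end{lemma}

\begin{proof}
1. The matrix is cyclically block tridiagonal, and each Gaussian block has bounded norm with probability $1-O(e^{-cL})$. This gives (R1).

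2. Fix $x$. Let $H'$ be the matrix on a ring of $n_0\asymp W^2Z^{-1/4}$ sites, coupled to agree with $H$ within distance $n_0/4$ of $x$. We apply [LL], with $\zeta$ small, to its resolvent $G'$ at $z=E+i\eta$. For $\eta\ge p$ we have $\ell_\eta\le W^2Z^{-1/2}$ and $\ell_\eta\eta=(W^2\eta)^{1/2}$. Let $\phi$ be the restriction of $G'e_x$ to the sites within distance $n_0/8$ of $x$. Since $n_0/\ell_\eta\ge cZ^{1/4}$, the decay in \eqref{eq:LL1} gives $\|(H-z)\phi-e_x\|\le W^{-D}$ for every $D$. Hence $\|Ge_x-\phi\|\le W^{2-D}$. Now (R2), with half the bound, follows from \eqref{eq:LL1}.

3. Let $J$ be an arc as in (R3), with $x\in J$, and take $\eta=Z^{-132}$. The sum $S$ of $S^y$ over all $y$ within distance $2L$ of $J$ satisfies $S\ge P_J$. By \eqref{eq:LL2} with $l$ large,
\[
\|P_JG'P_J\|\le\big(\Tr(G'SG'^*S)^l\big)^{1/(2l)}\le W^{1/l}\,\frac{2Z^{65}L}{WZ^{-66}}\le\frac1{2\eta}.
\]
For $\phi$ supported in $J$ we have $\phi=P_JG'(H-E)\phi-i\eta P_JG'P_J\phi$. This gives (R3).
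\end{proof}

Property (R2) implies $|G_{xx}|\le2$. Consequently, for every $x$,
\begin{equation}\label{eq:deloc}
\sum_{|\lambda_i-E|\le\eta}u_i(x)^2\le4\eta\quad(\eta\ge p),\qquad
\sum_i\frac{u_i(x)^2}{p+|\lambda_i-E|}\le C\log W .
\end{equation}
The resolvent of $H^{(x)}$ has diagonal entries $G_{yy}-G_{xy}^2/G_{xx}$, which are bounded at $E+ip$. So (R2) also gives $\|\psi\|_\infty^2\le Cp$ for each normalized eigenvector $\psi$ of $H^{(x)}$ with eigenvalue in $I$.

\section{Level repulsion: The eigenspace of a close pair of eigenvalues}\label{sec:repulsion}

Partition the ring into $n/k$ arcs $\Lambda$ of $k$ sites. The \emph{mass} of a set $A$ is $M(A):=\Tr P_A\chi_I(H)$. We call $\Lambda$ \emph{slow} for $H$ if the range of $\chi_I(H)$ contains a unit vector $v$ with $\|P_\Lambda v\|^2\le Wr$. In this section we prove the following result.

\begin{proposition}\label{prop:slow}
We have
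\[
\E\Big\{\one\{\cN(H,I)=2\}\sum_{\Lambda\text{ not slow}}M(\Lambda)\Big\}\le CZ^{-3}(nr)^2 .
\]
\end{proposition}

\subsection{Averaging over one row}

Let $V_x$ be the space of real vectors supported in $U(x)$, and let $h:=He_x\in V_x$. This vector is independent of $H^{(x)}$ and has independent Gaussian entries of variance $1/W$.

\begin{lemma}\label{lem:row}
Let $\Pi$ be the orthogonal projection onto a subspace of $V_x$ that contains $e_x$ and depends only on $H^{(x)}$. Then
\[
\E\Big\{\sum_{\lambda_i\in I}|u_i(x)|\,\|\Pi u_i\|\ \Big|\ H^{(x)},\,(1-\Pi)h\Big\}\le\sqrt W\,r .
\]
The same holds with a principal minor in place of $H$.
\end{lemma}

\begin{proof}
Let $g=\Pi h$, let $g'$ be a conditionally independent copy, and put $g_\varphi=g\cos\varphi+g'\sin\varphi$. Replace $g$ by $g_\varphi$ in row and column $x$. The resulting matrix $H_\varphi$ has the same conditional distribution as $H$. Label its eigenvalues analytically in $\varphi$. The function $\det(H_\varphi-\lambda)$ is a trigonometric polynomial in $\varphi$ of degree at most two, and it vanishes identically for at most finitely many $\lambda$. Therefore
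\[
\int_0^{2\pi}\sum_{\lambda_i(\varphi)\in I}|\dot\lambda_i(\varphi)|\,d\varphi
=\int_I\#\{(i,\varphi):\lambda_i(\varphi)=\lambda\}\,d\lambda\le4r .
\]
Also $\dot\lambda_i=u_i(x)\langle\dot g_\varphi,2\Pi u_i-u_i(x)e_x\rangle$, where $\dot g_\varphi$ is an independent copy of $g_\varphi$. Since $|u_i(x)|\le\|\Pi u_i\|$, the average of $|\dot\lambda_i|$ over $\dot g_\varphi$ is at least $\sqrt{2/(\pi W)}\,|u_i(x)|\|\Pi u_i\|$. Taking expectations finishes the proof.
\end{proof}

We first exclude a third eigenvalue near $I$. Put $R:=p\tau^{1/8}$ and $I_R:=[E-R,E+R]$, and note that $r=o(R)$.

\begin{lemma}\label{lem:third}
$\P\{H\text{ regular},\ \cN(H,I)\ge2,\ \cN(H,I_R)\ge3\}\le CZ^4\tau^{1/8}(nr)^2$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector with $\|u\|_\infty^2\le Cp$. Summing over the $n/L$ blocks $B$, we find
\begin{equation}\label{eq:weight}
\sum_x|u(x)|\,\|P_{U(x)}u\|\ge cp^{-1/2}\sum_B\|P_Bu\|^3\ge c\sqrt{L/(np)}\ge c\sqrt W/Z .
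\end{equation}
Let $\mathcal E_x$ be the event that $\cN(H^{(x)},I_R)\ge2$ and that $H^{(x)}$ has an eigenvalue in $I$ whose eigenvector satisfies $\|\psi\|_\infty^2\le Cp$. By interlacing, the event in the lemma implies $\mathcal E_x$ for every $x$. By \eqref{eq:weight} and Lemma \ref{lem:row} with $\Pi=P_{U(x)}$, its probability is at most $CZr\sum_x\P(\mathcal E_x)$. The same argument, applied to $H^{(x)}$, gives
\[
\P(\mathcal E_x)\le CZr\sum_{y\ne x}\P\{\cN((H^{(x)})^{(y)},I_R)\ge1\}\le CZ\,nr\cdot nR .
\]
Finally, $nR\le Z^2\tau^{1/8}$.
\end{proof}

\subsection{The eigenspace is locally almost one-dimensional}

Let $\mathcal P$ be the event that $H$ is regular and $\cN(H,I)=\cN(H,I_R)=2$. On $\mathcal P$, let $w$ be the $n\times2$ matrix whose columns are the two eigenvectors, and let $w(x)\in\R^2$ be its row at $x$. We use the Hilbert--Schmidt norm for matrices with two columns. Thus
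\[
M(A)=\|P_Aw\|^2\le4p|A|,\qquad \|(H-E)w\|\le r .
\]
Define
\[
\theta:=Z^{-300},\qquad \delta:=\tau^{3/4}W^{-1/2},\qquad p_*:=\theta/(2W^2).
\]
Partition the ring into arcs, called \emph{cells}, with between $\theta L/2$ and $\theta L$ sites each. A cell $Q$ is \emph{heavy} if $M(Q)\ge\theta^2/W$. A site $x$ is an \emph{anchor} if there is a unit vector $f_x\in\R^2$ with $\|P_{U(x)}wf_x\|\le\delta$. Below, $|u\wedge v|$ denotes the area of the parallelogram spanned by $u$ and $v$.

\begin{lemma}\label{lem:anchor}
For each cell $Q$, the probability that $\mathcal P$ holds and $Q$ is heavy but contains no anchor is at most $CZ\theta^{-3}\tau^{1/4}(nr)^2$.
\end{lemma}

\begin{proof}
1. Call this event $\mathcal P_Q$, and put $\mathcal P_x:=\mathcal P_Q\cap\{|w(x)|^2\ge p_*\}$ for $x\in Q$. The sites with $|w(x)|^2<p_*$ carry at most half the mass of a heavy cell. So on $\mathcal P_Q$ at least $c\theta^2W/Z$ of the events $\mathcal P_x$ occur. As $|Q|\le\theta L$, it suffices to prove
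\begin{equation}\label{eq:Px}
\P(\mathcal P_x)\le C\theta^{-2}\tau^{1/4}(nr)^2 .
\end{equation}

2. On $\mathcal P_x$, interlacing gives a normalized eigenpair $(\nu,\psi)$ of $H^{(x)}$ with $\nu\in I$. Set $\psi(x)=0$ and $t:=\langle h,\psi\rangle$. Then $(H-\nu)\psi=te_x$, so $(\lambda_i-\nu)\langle u_i,\psi\rangle=tu_i(x)$. Summing the squares over the two eigenvalues in $I$, we obtain
\begin{equation}\label{eq:t}
|t|\le r/|w(x)|\le r/\sqrt{p_*}.
\end{equation}
Write $\psi=wf+\psi'$, where $f\in\R^2$ and $\psi'=t\sum_{\lambda_i\notin I_R}u_i(x)u_i/(\lambda_i-\nu)$. By \eqref{eq:deloc} and the Cauchy--Schwarz inequality,
\[
\|\psi'\|_\infty\le C|t|(p/R+\log W)\le C\tau^{7/8}\theta^{-1/2}W^{-1}.
\]
It follows that $\|\psi'\|=o(1)$, $|\psi'(x)|=o(|w(x)|)$, and $\|P_{U(x)}\psi'\|=o(\delta)$. Put $e:=w(x)/|w(x)|$. The first two bounds and $\psi(x)=0$ give $|f|=1-o(1)$ and $e\cdot f=o(1)$. Hence $|e\wedge f|\ge\frac12$.

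3. Let $\sigma_1\ge\sigma_2$ be the singular values of $P_{U(x)}w$. We have $\sigma_1\ge\theta/\sqrt{2W}$ because $Q\subset U(x)$ is heavy, and $\sigma_2>\delta$ because $x$ is not an anchor. Thus
\[
|P_{U(x)}we\wedge P_{U(x)}\psi|\ge\sigma_1\sigma_2|e\wedge f|-\sigma_1\|P_{U(x)}\psi'\|\ge c\theta\delta/\sqrt W .
\]
In particular $\mu:=\|P_{U(x)}\psi\|>0$. Let $\Pi$ project onto the orthogonal complement of $P_{U(x)}\psi$ in $V_x$. This subspace contains $e_x$. The area on the left above equals $\mu\|\Pi we\|$, and so
\begin{equation}\label{eq:large}
\sum_{\lambda_i\in I}|u_i(x)|\|\Pi u_i\|\ge|w(x)|\,\|\Pi we\|\ge\frac{c\sqrt{p_*}\,\theta\delta}{\mu\sqrt W}.
\end{equation}

4. Now condition on $H^{(x)}$, and fix any of its eigenpairs with $\nu\in I$ and $\mu>0$. The variable $t$ is Gaussian with variance $\mu^2/W$ and is determined by $(1-\Pi)h$. By Lemma \ref{lem:row} and Markov's inequality, the probability that $|t|\le r/\sqrt{p_*}$ and that the sum in \eqref{eq:large} obeys the stated lower bound is at most
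\[
\frac{\sqrt W\,r}{\mu\sqrt{p_*}}\cdot\frac{C\mu Wr}{\sqrt{p_*}\,\theta\delta}\le C\theta^{-2}\tau^{5/4}.
\]
The expected number of such eigenpairs is at most $Cnr$ by Lemma \ref{lem:WM}. Since $\tau\le nr$, this proves \eqref{eq:Px}.
\end{proof}

\subsection{Alignment of the anchors}

We next compare the vectors $f_x$ at different anchors. This is a deterministic argument on $\mathcal P$. For a site $j$, put $P_-:=P_{(j-2L,j]}$, $P_+:=P_{(j,j+2L]}$, and
\[
F(j):=\|P_+HP_-w\|+\|P_-HP_+w\|,\qquad \beta_0:=\sqrt{Z\theta/W}.
\]
We call $j$ a \emph{weak cut} if $F(j)\le\sqrt Z\beta_0$. If a set $A$ has diameter at most $8L$ and meets at most two heavy cells, then
\begin{equation}\label{eq:light}
M(A)\le C\theta^{-1}\cdot\theta^2/W+8\theta Lp\le C\beta_0^2 .
\end{equation}
In particular, $j$ is a weak cut whenever $(j-2L,j+2L]$ meets no heavy cell.

\begin{lemma}\label{lem:link}
Let $Q<Q'$ be consecutive heavy cells in an arc of $2k$ sites, with anchors $a\in Q$ and $b\in Q'$. If $j:=a^+$ is not a weak cut, then $U(a)\cap U(b)\neq\emptyset$ and $|f_a\wedge f_b|\le C\tau^{3/4}/\theta$.
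\end{lemma}

\begin{proof}
Every matrix $Y$ with two columns satisfies $\|Y\|\,|f_a\wedge f_b|\le2(\|Yf_a\|+\|Yf_b\|)$. For the second claim it is therefore enough to find $Y$ with
\[
\|Y\|\ge\theta/\sqrt W,\qquad \|Yf_a\|+\|Yf_b\|\le C\delta .
\]
If $Q'\subset U(a)$, take $Y=P_{Q'}w$. If $Q\subset U(b)$, take $Y=P_Qw$. The first claim is clear in these cases.

Otherwise $j<\max Q'$ and $b^->\min Q$. The set $A:=[\min Q,\max Q']\cap(j-4L,j+4L]$ satisfies \eqref{eq:light}. If $x>j$, then $x\not\sim a$, so $x^->a$. Hence $P_+HP_-w$ involves only the rows of $w$ in $(a,j]\subset A$, and its norm is at most $C\beta_0$. If we had $j<b^-$, then $j^+<b$, and the same bound would hold for $P_-HP_+w$. The cut would then be weak. So $j\in U(a)\cap U(b)$.

The rows $x\le a$ of $P_-HP_+w$ vanish. For $a<x\le j$, row $x$ can be written in two ways:
\[
\sum_{j<y\le x^+}H_{xy}w(y)=-\sum_{x^-\le y\le j}(H-E)_{xy}w(y)+((H-E)w)(x).
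\]
For $x>b$, the sum on the right involves only sites of $A$. These rows therefore have total norm at most $C\beta_0+r$. Let $Y$ consist of the remaining rows, $a<x\le\min(b,j)$. As $j$ is not weak, $\|Y\|\ge(\sqrt Z-C)\beta_0-r\ge\theta/\sqrt W$. For these rows the sum on the left involves only $U(b)$, and the sum on the right only $U(a)$. Thus $\|Yf_b\|\le C\delta$ and $\|Yf_a\|\le C\delta+r\le C\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
The total mass is $2$. By Lemmas \ref{lem:regular} and \ref{lem:third}, we may restrict the expectation to $\mathcal P$.

1. Suppose that within distance $10L$ of $\Lambda$ there is no weak cut and every heavy cell has an anchor. We show that $\Lambda$ is slow. Choose an anchor in each heavy cell that meets the $5L$-neighborhood of $\Lambda$. There are $K\le CZ^{60}/\theta$ of them. By the observation after \eqref{eq:light}, there is one on each side of $\Lambda$. By Lemma \ref{lem:link}, the corresponding sets $U(a)$ cover $\Lambda$. Moreover, after a choice of signs, all the $f_a$ lie within $CK\tau^{3/4}/\theta$ of a single unit vector $f$. Since $M(U(a))\le4Z/W$,
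\[
\|P_\Lambda wf\|^2\le CK^3\theta^{-2}Z\,\tau^{3/2}/W\le CZ^{1681}\tau^{3/2}/W\le\tau/W=Wr .
\]

2. There are at most $2n/(\theta L)$ cells. Each lies within distance $10L$ of at most two arcs $\Lambda$, and $M(\Lambda)\le4kp$. By Lemma \ref{lem:anchor}, the arcs near a heavy cell without an anchor contribute at most
\[
CZ^{63}\theta^{-4}\tau^{1/4}(nr)^2\le Z^{-3}(nr)^2 .
\]

3. It remains to treat the arcs near weak cuts. Cover the ring by at most $2n/(Z^{65}L)$ arcs $J$ of at most $Z^{65}L$ sites. If $J$ contains weak cuts, let $j\le j'$ be the first and the last. Then $\|(H-E)P_{(j,j']}w\|\le F(j)+F(j')+r$, and (R3) gives
\[
M((j,j'])\le CZ^{266}\theta/W\le kp .
\]
Every $\Lambda$ within distance $10L$ of a weak cut in $J$ lies in $(j-2k,j'+2k]$, which has mass at most $Ckp$. Summing over $J$, the total mass of these arcs is at most $CZ^{-5}np\le CZ^{-3}$. Finally, $\P(\mathcal P)\le C(nr)^2$ by Lemma \ref{lem:WM}.
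\end{proof}

\section{Spectral averaging: A Minami estimate below the Poisson value}\label{sec:averaging}

\begin{proposition}\label{prop:ring}
Assume {\rm[LL]}. The count $\cN:=\cN(H,I)$ on the ring of $n$ sites satisfies
\[
\E\cN=\rho nr\,(1+O(Z^{-3})),\qquad
\E\{\cN(\cN-1)\}\le\Big(1-\frac1{7Z^2}\Big)(\E\cN)^2 .
\]
\end{proposition}

We begin with two lemmas. Fix an arc $\Lambda$ of the partition and put
\[
P:=P_\Lambda,\qquad H_s:=H+sP,\qquad T:=Z^{25}/k .
\]
Let $I^+=(E_1,E_2]$ be obtained by extending $I$ by $Z^{-3}r$ at each end. Let $\nu_s(E')$ be the number of eigenvalues of $H_s$ in $(-\infty,E']$.

The law of $H_s$ has density $\exp(sW\Tr PH-s^2Wk/2)$ with respect to that of $H$. For $|s|\le2T$ we have $s^2Wk\le12Z^{-10}$. The density is therefore $1+O(Z^{-4})$ w.o.p.\ under either law. Hence, for every measurable $\Phi$ with $0\le\Phi\le n$ and every $D$,
\begin{equation}\label{eq:CM}
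\E\Phi(H_s)=(1+O(Z^{-4}))\,\E\Phi(H)+O(W^{-D}),\qquad |s|\le2T .
\end{equation}
Let $\Omega$ be the event that $H_s$ satisfies (R2) for all $|s|\le2T$. The resolvent is $p^{-2}$-Lipschitz in $s$. Lemma \ref{lem:regular} and \eqref{eq:CM}, applied on a polynomially fine grid, show that $\Omega$ holds w.o.p.

\begin{lemma}\label{lem:flux}
On $\Omega$, for $|E'-E|\le p$ and $|s|,|s'|\le2T$,
\begin{equation}\label{eq:shift}
\nu_s(E')-\nu_{s'}(E')=\rho k(s'-s)+O(Z^{22}).
\end{equation}
Consequently, for $I'=I$ and for $I'=I^+$,
\begin{equation}\label{eq:flux}
\frac1T\int_0^T\Tr P\chi_{I'}(H_s)\,ds=\rho kr\,(1+O(Z^{-3})).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=Z^{20}/W^2$ and $g(\lambda)=\frac12-\frac1\pi\arctan\frac{\lambda-E}\eta$. By \eqref{eq:deloc} for $H_s$,
\[
|\Tr g(H_s)-\nu_s(E')|\le C\Tr\frac{\eta}{\eta+|H_s-E|}\le Cn\eta\log W\le Z^{22}.
\]
By (R2),
\[
-\frac d{ds}\Tr g(H_s)=\frac1\pi\operatorname{Im}\Tr P(H_s-E-i\eta)^{-1}=k(\rho+O(Z^{-4})).
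\]
This proves \eqref{eq:shift}. An eigenvalue of $H_s$ with eigenvector $u$ has velocity $\|Pu\|^2$. The integral in \eqref{eq:flux} therefore equals $\int_{I'}(\nu_0(E')-\nu_T(E'))\,dE'$, which is the Birman--Solomyak formula \cite{BS}. Now use $kT=Z^{25}$.
\end{proof}

\begin{lemma}\label{lem:persist}
Put $\overline\cN:=\frac1T\int_0^T\cN(H_s,I^+)\,ds$. The following hold on $\Omega$.
\begin{enumerate}
\item $\overline\cN\ge a_0:=\rho r/(5p)$.
\item If $\Lambda$ is slow for $H_{s_0}$ for some $s_0\in[0,T]$, then $\overline\cN\ge1-CZ^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:deloc}, $\Tr P\chi_{I^+}(H_s)\le4kp\,\cN(H_s,I^+)$. So (1) follows from \eqref{eq:flux}.

For (2), let $v$ be a unit vector in the range of $\chi_I(H_{s_0})$ with $\|Pv\|^2\le Wr$. Put $P':=(1-vv^T)P(1-vv^T)$ and $\gamma:=Z^{-28}$. For every unit vector $\phi$,
\[
|\langle\phi,(P'-P)\phi\rangle|\le2\|Pv\|\|P\phi\|+\|Pv\|^2\le\gamma\langle\phi,P\phi\rangle+2Wr/\gamma .
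\]
For $s\in[0,T]$, the matrix $\widetilde H_s:=H_{s_0}+(s-s_0)P'$ thus satisfies
\[
H_{s-\gamma T}-d\le\widetilde H_s\le H_{s+\gamma T}+d,\qquad d:=2TWr/\gamma\le6Z^{-7}r .
\]
Since $P'v=0$, we have $\|(\widetilde H_s-E)v\|\le r/2$. So $\widetilde H_s$ has an eigenvalue in $I$, and the min--max principle gives
\[
\nu_{s-\gamma T}(E_2)-\nu_{s+\gamma T}(E_1)\ge1 .
\]
We average this over $s\in[0,T]$. The function $s\mapsto\nu_s(E')$ is nonincreasing. Translating $s$ by $\pm\gamma T$ therefore changes its average by at most $\gamma(\nu_{-T}(E')-\nu_{2T}(E'))$. By \eqref{eq:shift}, this is $O(Z^{-3})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ring}]
1. By \eqref{eq:CM} and \eqref{eq:flux}, $\E\Tr P\chi_{I'}(H)=\rho kr(1+O(Z^{-3}))$ for $I'=I,I^+$. Summing over $\Lambda$ gives the first claim, for $I^+$ as well as for $I$. Using \eqref{eq:CM} once more,
\begin{equation}\label{eq:meanbar}
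\E\overline\cN=\rho nr\,(1+O(Z^{-3})).
\end{equation}

2. Let $\Omega'\subset\Omega$ be the event on which the lower bound of Lemma \ref{lem:persist}(2) holds. Since $a_0\le\tau\le Z^{-3}$, we have
\[
\overline\cN\ge a_0\one_\Omega+(1-CZ^{-3})\one_{\Omega'} .
\]
By \eqref{eq:scales}, $a_0\ge\rho nr/(5Z^2)$. Comparing with \eqref{eq:meanbar}, we obtain
\begin{equation}\label{eq:gain}
\P(\Omega')\le\rho nr\Big(1-\frac1{6Z^2}\Big).
\end{equation}

3. Let $\Phi(H):=\Tr P\chi_I(H)\,\one\{\Lambda\text{ is slow for }H\}$. By Lemma \ref{lem:persist}(2), the average of $\Phi(H_s)$ over $s\in[0,T]$ vanishes on $\Omega\setminus\Omega'$. On $\Omega'$ it is bounded by \eqref{eq:flux}. Hence \eqref{eq:CM} and \eqref{eq:gain} give
\begin{equation}\label{eq:slowpart}
\E\{M(\Lambda)\one\{\Lambda\text{ slow}\}\}\le\rho kr\cdot\rho nr\Big(1-\frac1{6Z^2}+CZ^{-3}\Big).
\end{equation}

4. When $\cN=2$, we have $\cN(\cN-1)=\sum_\Lambda M(\Lambda)$. Therefore
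\[
\cN(\cN-1)\le\sum_{\Lambda\text{ slow}}M(\Lambda)+\one\{\cN=2\}\sum_{\Lambda\text{ not slow}}M(\Lambda)+\cN(\cN-1)(\cN-2).
\]
The last two terms have expectation $O(Z^{-3}(nr)^2)$, by Proposition \ref{prop:slow} and Lemma \ref{lem:WM}. Summing \eqref{eq:slowpart} over the $n/k$ arcs completes the proof.
\end{proof}

\section{Localization: From the ring to the local eigenvalue statistics}\label{sec:loc}

We return to the matrix on $\Z$. Divide $[-N,N]$ into consecutive \emph{segments} $J_1,\dots,J_q$. Each interior segment is a union of blocks with $n/4$ sites in all, and the two end segments have between $n/4$ and $n/2$ sites. Then $q=(8+o(1))N/n$, which is much larger than $Z^2$. Define
\[
Y_i:=\cN(H_{J_i},I),\qquad Y_i':=\cN(H_{J_i\cup J_{i+1}},I)-Y_i-Y_{i+1},\qquad X_i:=Y_i+Y'_i ,
\]
with $J_i=\emptyset$ for $i\notin[1,q]$. The variable $X_i$ depends only on $H_{J_i\cup J_{i+1}}$.

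\begin{lemma}\label{lem:add}
Assume {\rm[Loc]}. W.o.p., for all $a\le b$,
\[
\cN(H_{J_a\cup\dots\cup J_b},I)=\sum_{i=a}^bY_i+\sum_{i=a}^{b-1}Y_i' .
\]
In particular $\xi=\sum_{i=1}^qX_i$. If the ring of $n$ sites is divided into four such interior segments, indexed cyclically, then w.o.p.\ $\cN=X_1+\dots+X_4$.
\end{lemma}

\begin{proof}
Let $E'$ be an endpoint of $I$, and let $\nu(A)$ be the number of eigenvalues of $H_A$ below $E'$. Let $J$ be an interior segment, and let $A$ and $B$ be unions of consecutive segments adjoining $J$ on the left and on the right. By additivity of inertia, $\nu(A\cup J\cup B)-\nu(J)$ is the number of negative eigenvalues of the Schur complement
\[
\begin{pmatrix}\Sigma_A&\Theta\\ \Theta^T&\Sigma_B\end{pmatrix},\qquad
\Theta=-P_AHP_J(H_J-E')^{-1}P_JHP_B .
\]
The matrix $\Theta$ involves only resolvent entries between the first and last blocks of $J$. So [Loc] gives $\|\Theta\|\le e^{-2cZ}$ w.o.p., for some $c>0$. The matrix $\Sigma_A^{-1}$ is a submatrix of $(H_{A\cup J}-E')^{-1}$. So Lemma \ref{lem:WM} gives $\|\Sigma_A^{-1}\|\le e^{cZ}$ w.o.p., and likewise for $B$. Deleting $\Theta$ then leaves the inertia unchanged, and
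\[
\nu(A\cup J\cup B)=\nu(A\cup J)+\nu(J\cup B)-\nu(J).
\]
Subtract these identities at the two endpoints of $I$ and use induction on $b-a$. On the ring, first apply the same argument with $J=J_2\cup J_4$, $A=J_1$ and $B=J_3$. This reduces the count to counts on intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
1. \emph{The mean and the variance.} By Lemma \ref{lem:add}, up to an error $O(W^{-D})$,
\[
\cD(\xi)=\sum_{i=1}^qd_i,\qquad d_i:=\cD(X_i)-2\Cov(X_i,X_{i+1}).
\]
The distribution of $H$ is invariant under translation by $L$. So for $2\le i\le q-3$ the $d_i$ have a common value. By the statement for the ring in Lemma \ref{lem:add}, this value is $\frac14\cD(\cN)$, again up to $O(W^{-D})$. To the same accuracy, the other four terms add up to the value of $\cD$ for the count on an interval of four segments with the same end segments as $[-N,N]$. That value is $O((nr)^2)$ by Lemma \ref{lem:WM}. The mean is treated in the same way, and we obtain
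\[
\E\xi=\frac{q-4}4\,\E\cN+O(nr),\qquad \cD(\xi)=\frac{q-4}4\,\cD(\cN)+O((nr)^2).
\]
Proposition \ref{prop:ring} now gives (1). It also gives $cZ^{-2}(nr)^2\le\cD(\cN)\le C(nr)^2$. Since $q/Z^2\to\infty$,
\begin{equation}\label{eq:D}
cZ^{-1}NW^2r^2\le\cD(\xi)\le Cq(nr)^2\le CZNW^2r^2 .
\end{equation}
As $\varepsilon$ can be taken arbitrarily small, this proves (2).

2. \emph{The lower bound in {\rm(3)}.} Let $Y$ have the distribution $\Poi(\lambda)$, and put $d_*:=d_{\rm TV}(\xi,Y)$. We may assume $d_*\le\frac14$. Then $\P\{Y\le2\E\xi\}\ge\frac14$, so $\lambda\le C$ and $\E2^Y\le C$. Lemma \ref{lem:WM} gives $\E2^\xi=\sum_j\E\binom\xi j\le C$. Truncating both variables at $4\log_2N$, we find
\[
|\E\xi^j-\E Y^j|\le Cd_*\log^2N+CN^{-2},\qquad j=1,2 .
\]
Since $\cD(Y)=0$, the same bound holds for $\cD(\xi)$. By \eqref{eq:D},
\[
d_*\ge\frac{cW^2}{ZN\log^2N}.
\]

3. \emph{The upper bound in {\rm(3)}.} We use the Chen--Stein method. Let $V_i$ be the count on $J_{i-1}\cup\dots\cup J_{i+2}$. Let $\zeta_i$ be the sum of the $Y_j$ with $j\notin[i-1,i+2]$ and the $Y'_j$ with $j\notin[i-2,i+2]$. By Lemma \ref{lem:add}, w.o.p.
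\[
\xi=\zeta_i+V_i+Y'_{i-2}+Y'_{i+2}.
\]
Here $\zeta_i$ is independent of $(X_i,V_i)$, and $X_i$ is independent of $Y'_{i\pm2}$.

For a count $V$ on at most four consecutive segments, Lemma \ref{lem:WM} gives $\E V^2\le Cnr$ and $\E\{V^3\one\{V\ge2\}\}\le C(nr)^2$. It follows that $\E|X_i|$, $\E|Y_i'|$, $\E|X_iV_i|$ and $\E|\xi-\zeta_i|$ are $O(nr)$, and that $\E\{|X_i|V_i(V_i-1)\}=O((nr)^2)$.

Let $f:\Z\to\R$ satisfy $|f(0)|\le1$ and $|\Delta f|\le1$, where $\Delta f(j)=f(j+1)-f(j)$. For integers $V\ge0$ we have $|f(j+V)-f(j)-V\Delta f(j)|\le V(V-1)$. Therefore
\begin{align*}
\E\{X_if(\xi)\}&=\E X_i\,\E f(\zeta_i)+\E\{X_iV_i\}\,\E\Delta f(\zeta_i)+O((nr)^2)\\
&=\E X_i\,\E f(\xi)+\E\{X_iV_i\}\,\E\Delta f(\xi)+O((nr)^2).
\end{align*}
We sum over $i$ and put $\lambda:=\E\xi$. The choice $f(j)=j$, together with \eqref{eq:D}, shows that $\sum_i\E\{X_iV_i\}=\lambda+O(q(nr)^2)$. For general $f$ we conclude that
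\[
|\E\{\lambda f(\xi+1)-\xi f(\xi)\}|\le Cq(nr)^2\le CZW^2/N .
\]
For every $A\subset\Z_{\ge0}$, the equation $\lambda f(j+1)-jf(j)=\one_A(j)-\Poi(\lambda)(A)$, $j\ge0$, has a solution with $|f|\le1$ and $|\Delta f|\le1$ \cite[Lemma 1.1.1]{BHJ}. We extend it by $f(j)=f(1)$ for $j\le0$. This gives $d_{\rm TV}(\xi,\Poi(\lambda))\le CZW^2/N$. Since $\varepsilon$ is arbitrary, (3) follows.
\end{proof}

\end{document}
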